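# Tailored graph ensembles as proxies for grown networks: asymptotic exactness for a broad class of attachment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a network produced by growth can be replaced by a maximum entropy ensemble tailored to its observed local topology. Each new node attaches to a fixed number $m$ of old nodes, with weights $f(q)$ that depend on the number $q$ of links already received. We assume that $f$ has bounded increments and is the sum of a non-negative linear term and a sublinear term bounded below by a positive constant. It need not be monotone or concave. We prove that the relative entropy per node from the grown network to its tailored ensemble vanishes when first the network size and then the depth of tailoring tend to infinity, although it stays positive at every fixed depth. In the same double limit the two networks can be coupled so that they differ in a vanishing fraction of their links. The proof also gives a formula for the complexity of the grown network.

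## 1. Introduction

Most large networks in biology and technology have reached their present form by growth. The random graphs with which they are compared, and on which processes are studied, are usually of another kind: one measures some topological observables and takes the ensemble of maximum entropy that reproduces them. Such an ensemble has no history. Its use as a proxy assumes that growth leaves no important structure beyond what the observables capture.

Annibale *et al* [1] tailored ensembles to the degree distribution and degree correlations of a network, and calculated their entropies and information-theoretic distances. One can continue by prescribing the neighbourhoods of nodes to any depth $h$ [2, 3]. The entropies of this hierarchy were found by Bordenave and Caputo [2]; see also [4]. The hierarchy reproduces local statistics by construction, but it need not reproduce anything else. For example, the disjoint union of two random cubic graphs of equal size has the same local statistics as a single random cubic graph, and a very different minimum bisection.

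For preferential attachment [5, 6] and related models, the relation between growth and equilibrium is an old question. Grown graphs have degree correlations and can percolate differently from static graphs with the same degrees [6, 7]. Entropy rates of growing trees were compared with those of degree-constrained ensembles in [8]. Preferential attachment has no equilibrium dual in the strong sense of [9], although an equivalence holds for a soft variant [10]. The linear model has a static description in which arrival times are hidden variables [11], and local limits are known for this model and for nonlinear trees [11, 12]. With arrival times erased, the entropy of the linear model with $m\ge3$ was obtained in [13] up to $O(N\log\log N)$. These results do not decide whether an ensemble built only from observable local data is an adequate proxy.

In this paper we show that it is, for fixed $m$ and all attachment rules satisfying condition (2) below. The class contains the Barabási–Albert rule, all positive concave rules, and all bounded rules that are bounded away from zero. Every fixed level of the hierarchy is at extensive distance from the grown network, but the distance per node tends to zero as the level increases. Deeply tailored ensembles therefore predict global quantities, such as free energies and optimal cuts, with arbitrarily small error per node.

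The proof compares a lower bound on the entropy of the grown network with an upper bound on that of its tailored ensemble. The first comes from adding one node, and the second from counting as in [2]. We show that they coincide by shifting time slightly in the local limit. This step was suggested by the shift argument for threshold saturation in spatially coupled codes [14, 15], with age playing the role of position. We use no results from that theory.

## 2. Definitions and main results

### 2.1. Generalized degrees and tailored ensembles

Graphs are simple and undirected, with nodes $1,\dots,N$. We write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information. We use their standard properties [16]: chain rules, convexity, data processing, lower semicontinuity, and continuity along increasing $\sigma$-fields.

The *generalized degree* $\kappa_h(i)$ is the isomorphism class of the rooted tree of non-backtracking walks of length at most $h$ from node $i$. Thus $\kappa_1(i)$ is the degree, and $\kappa_2(i)$ lists the degrees of the neighbours. Two graphs belong to the same *$h$-class* if they have the same $\kappa_h(i)$ for every $i$.

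Given a random graph $G$, its *tailored version* $G^{(h)}$ is drawn uniformly from the $h$-class of $G$. Its law is constant on classes and gives them their original probabilities. Hence
$$
D_h:=D\big(\mathrm{law}\,G\,\big\|\,\mathrm{law}\,G^{(h)}\big)=H(G^{(h)})-H(G). \tag{1}
$$
This is also the smallest relative entropy from the law of $G$ to any law that is constant on $h$-classes. The ensembles of [1] are constant on 2-classes.

### 2.2. Grown networks

Fix an integer $m\geq1$ and a function $f$ on $\{0,1,2,\dots\}$ such that
$$
f(q)=\gamma q+f_*(q),\quad \gamma\ge0,\quad \inf_q f_*(q)>0,\quad f_*(q)=o(q),\quad \sup_q|f(q+1)-f(q)|<\infty. \tag{2}
$$
Start from $m$ isolated nodes. Each new node draws $m$ existing nodes independently, with probabilities proportional to $f(q_i)$, and repeats the whole draw until the nodes are distinct. It links to these nodes, which are its *parents*, and it is their *child*. Here $q_i$ is the current number of children of $i$. The Barabási–Albert rule is $f(q)=q+m$.

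When there are $N$ nodes we forget the directions of the links and relabel the nodes uniformly at random. The result is $G_N$, which has $M=m(N-m)$ links. We write $D_h(N)$ for (1) with $G=G_N$.

The Appendix proves three facts. For some $\epsilon\in(0,1)$ and $\lambda>0$,
$$
\sup_N \frac1N\,\mathbb E\sum_i q_i^{1+\epsilon}<\infty,\qquad \frac1N\sum_i f(q_i)\to\lambda\quad\text{in probability}. \tag{3}
$$
Furthermore, the empirical law of the neighbourhoods in $G_N$ converges in probability to a law $\rho$ on rooted trees, described in section 3.1.

Let $p(q)$ be the law of the number of children of the root under $\rho$. Let $\rho_0$ be the local limit seen from the newest node, also described in section 3.1. We define
$$
d_f=\sum_q p(q)\frac{f(q)}{\lambda}\log\frac{f(q)}{\lambda},\qquad \mathcal D=D(\rho_0\|\rho). \tag{4}
$$

### 2.3. Statement of the results

The following hold for every $m\ge1$ and every $f$ satisfying (2).

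- ***Theorem 1 (the hierarchy is complete).***
$$\lim_{h\to\infty}\limsup_{N\to\infty}D_h(N)/N=0 .$$

- ***Theorem 2 (entropy).*** The numbers in (4) are finite, and
$$H(G_N)/N=m\log N-m-\log m!-m\,d_f+\mathcal D+o(1).$$

- ***Theorem 3 (tailored ensembles are proxies).*** There are numbers $\varepsilon_h\to0$ such that, for each $h$ and all large $N$, the laws of $G_N$ and $G_N^{(h)}$ have a coupling in which the graphs differ on average in at most $\varepsilon_hN$ links. Moreover, when $G_N^{(h)}$ is drawn from the class of $G_N$,
$$\mathbb E\,\big|\Phi(G_N)-\Phi(G_N^{(h)})\big|\le\varepsilon_hN$$
for every graph function $\Phi$ that changes by at most 1 when one link is added or removed.

- ***Theorem 4 (no fixed depth suffices).*** For every $h\ge1$,
$$\liminf_{N\to\infty}D_h(N)/N>0 .$$

Theorem 3 covers the independence number, the maximum cut and the minimum bisection. After rescaling it also covers the logarithm of the partition function of any spin model with bounded pair interactions, at any positive temperature.

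The complexity of [1] is the deficit of the entropy per node relative to the Erdős–Rényi value $m[\log(N/2m)+1]$. By Theorem 2, for the grown network it equals
$$
\mathcal C=2m-m\log 2m+\log m!+m\,d_f-\mathcal D .
$$

## 3. Local structure of grown networks

### 3.1. Definition of the limiting tree

The $t$-th node to arrive has *age* $\log(N/t)$. The age of a link is that of its child end. Put $\beta=m/\lambda$, and let $Z$ be the birth process that starts at 0 and jumps from $q$ to $q+1$ at rate $\beta f(q)$. The Appendix shows that
$$
\int_0^\infty e^{-u}\,\mathbb E f(Z_u)\,du=\lambda. \tag{5}
$$

Cutting a link of a tree gives a *lower branch*, rooted at the child, and an *upper branch*, rooted at the parent. At a link of age $a$ these are generated as follows.

- *Lower branch.* The root has age $a$ and $m-1$ further parents. Its children are born at the jumps of $Z$, run for time $a$.

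- *Upper branch.* The root has age $A>a$ and $m$ parents. It has $q$ further children, of ages $A>s_1>\dots>s_q>0$. With $q(u)=\#\{j:s_j>u\}$, the density of these data is
$$
w_a(A,s)=\lambda^{-1}e^{a-A}\beta^q f(0)f(1)\cdots f(q)\exp\Big\{-\beta\int_0^A f\big(q(u)+\mathbf 1_{u<a}\big)du\Big\}. \tag{6}
$$
Equivalently, we run $Z$ for an exponential time $A-a$, reweight by $f(Z_{A-a})/\lambda$, add the cut link, and continue for time $a$. Normalization follows from (5).

Each new link is continued independently by a branch of the appropriate kind and age. We denote the laws of the lower and upper branch, *with all ages erased*, by $P_a$ and $Q_a$. The law $\rho_a$ is defined like $P_a$, but with $m$ parents at the root. Finally,
$$
J_a=P_a\otimes Q_a,\qquad (P,Q,J,\rho)=\int_0^\infty e^{-a}(P_a,Q_a,J_a,\rho_a)\,da .
$$

Regarded as a law on rooted trees, $Q_0=(f(q)/\lambda)\rho$, so $D(Q_0\|\rho)=d_f$. Under $\rho_0$ the root has no children and $m$ independent upper branches with law $Q_0$.

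Throughout, $(a,U,V)$ denotes a mean-one exponential variable together with two branches whose conditional law is $J_a$.

### 3.2. Properties of the limiting tree

- ***(a) Change of root.*** For a child of the root, let $a$ be its age and $U,V$ the two sides of its link to the root. For non-negative $\Phi$,
$$
\mathbb E_\rho\sum_{\rm children}\Phi(a,U,V)=m\int_0^\infty e^{-a}\,\mathbb E_{J_a}\Phi(a,U,V)\,da. \tag{7}
$$
This holds also when ages are retained. Indeed, the density of a root of age $A$ with children of ages $a,s_1,\dots,s_q$ is $me^{-a}w_a(A,s)$.

  Also, $J_a$ is obtained from $\rho_a$ by cutting a uniformly chosen parent link of the root, and $\rho_a$ is recovered by joining the branches. Hence $D(J_0\|J)=\mathcal D$.

- ***(b) Ageing.*** To *age* a branch by $\delta$, let every node continue its birth process for time $\delta$ from its present number of children. The cut link counts as a child of the root of an upper branch. To each new link of age $s$ attach an independent branch with law $P_s$.

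  This operation does not use the old ages. By the Markov property of $Z$, it sends $P_a$ to $P_{a+\delta}$ and $Q_a$ to $Q_{a+\delta}$.

- ***(c) Directions are observable.*** Almost surely an undirected branch determines both its kind and the directions of its links. The whole undirected tree likewise determines its directions.

  Since $\mathbb Ef(Z_u)$ is locally bounded, the renewal equation for the expected number of descendants shows that every node has finitely many. Now repeatedly delete all nodes with exactly $m$ remaining links, counting the cut link as present. By induction, a node is deleted precisely when all its children have been deleted, and its remaining links then lead to its parents. Every node of a lower branch, or of the whole tree, is eventually deleted. In an upper branch exactly the root and its ancestors survive.

- ***(d) Ages have densities.*** Under $\rho$, condition on the tree and on all ages outside a finite set. The remaining ages have a density that is positive wherever parents are older than children, as one sees by multiplying the densities of section 3.1.

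  For a single node this density $\varpi$ lives between the age of its oldest child (or 0) and the age of its youngest parent. Its logarithmic derivative is $m-1-\beta f(0)$, minus $\beta$ times a sum of $m$ increments of $f$. It is therefore bounded in absolute value by a constant $K$. We choose $K\ge1+\beta\sup_q|f(q+1)-f(q)|$.

- ***(e) The upper branch depends continuously on the age.*** The density $v(a)=dQ_a/dQ_0$ exists. For $Q_0$-almost every $V$ it is positive and continuous in $a$, and $e^{-Ka}v(a)$ is non-increasing. In particular,
$$
Q_{a+\delta}\le e^{K\delta}Q_a. \tag{8}
$$
Given $(A,s)$, the rest of an upper branch does not depend on $a$. Thus (6) gives
$$
v(a)=\mathbb E_{Q_0}\Big[\mathbf 1_{A>a}\exp\Big\{a-\beta\int_0^a\big[f(q(u)+1)-f(q(u))\big]du\Big\}\,\Big|\,V\Big].
$$
Monotonicity is immediate. Continuity holds because, by (d), $A$ has no atoms given $V$.

  For positivity, note that the age differences along a line of ancestors are independent, with the locally bounded density
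$$\lambda^{-1}e^{-u}\,\mathbb Ef(Z_u). \tag{9}$$
The expected number of ancestors in generation $n$ with age at most $a$ is therefore at most $C_a^n/n!$. Almost surely some generation is entirely older than $a$. Applying (d) to the root and the ancestors below that generation shows that $A>a$ has positive probability given $V$.

- ***(f) Continuity at age zero.*** Call a family of probability measures $\mu$ *tame* relative to $\nu$ if
$$
\lim_{b\to\infty}\ \sup_\mu\int\Big(\log\frac{d\mu}{d\nu}-b\Big)_+d\mu=0 .
$$
Since $x(\log x-b)_+$ is convex and non-decreasing, tameness is preserved by mixtures, by Markov kernels, and by passing to measures bounded by a constant multiple. Within a tame family, convergence in total variation implies convergence of $D(\cdot\|\nu)$, by uniform integrability.

  We claim that $J_a\to J_0$ in total variation as $a\to0$, that $(J_a)_{a\le1}$ is tame relative to $J$, and that $D(J_a\|J)\le a+C$. The same statements then follow for $P_a$, $Q_a$ and $\rho_a$.

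  Convergence follows from (8), since a node of age $a$ is childless with probability $e^{-\beta f(0)a}$. For the other claims, retain all ages except $a$ itself. On this larger space the density of $J_a$ relative to $J$ is $e^a\varpi(a)$. If the youngest parent of the child end has age $a+\zeta$, then (d) gives
$$1\ge\varpi(a)\int_0^\zeta e^{-Ku}du,\qquad\text{so}\qquad\varpi(a)\le K+1/\zeta .$$
Under $J_a$ the variable $\zeta$ is the minimum of $m$ independent variables with density (9). Hence $\log(K+1/\zeta)$ is integrable and its law does not depend on $a$. Erasing the ages proves the claims.

In particular, $\mathcal D<\infty$ and $I(U;V)\le I(a;U,V)<\infty$. Finiteness of $d_f$ follows from (3).

## 4. Two bounds on the Shannon entropy

### 4.1. A lower bound from the newest node

Let $\ell$ be the label of the newest node of $G_N$. Specifying $(G_N,\ell)$ amounts to specifying $\ell$, the graph on the other nodes, and the parents of $\ell$. Therefore
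$$
H(G_N)-H(G_{N-1})=H(\text{parents}\,|\,G_{N-1})+I(\ell;G_N). \tag{10}
$$

Conditioning on the whole history can only decrease the first term. By (3), $\max_i f(q_i)=o(N)$ in probability, so the first draw of $m$ nodes is accepted with probability $1-o(1)$. The acceptance probability is also bounded below (Appendix A.1). Using (3) for uniform integrability, we find that the first term is at least
$$m\log N-\log m!-m\,d_f-o(1).$$

For the same reasons, the neighbourhoods of the parents converge to $m$ independent, disjoint samples from $Q_0$. The neighbourhood of $\ell$ thus converges to $\rho_0$. Now $I(\ell;G_N)$ is the relative entropy between $G_N$ rooted at $\ell$ and $G_N$ rooted at an independent uniform node. Data processing and lower semicontinuity give $\liminf I(\ell;G_N)\ge\mathcal D$.

Summing (10) yields
$$
\liminf_{N\to\infty}\Big[\frac{H(G_N)}N-m\log N\Big]\ge-\log m!-F_0,\qquad F_0:=m+m\,d_f-\mathcal D. \tag{11}
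$$

### 4.2. An upper bound from counting

Let $R$ be the law of a rooted tree with $m$ independent upper branches of law $Q$ and an independent Poisson process of lower branches with intensity $mP$. We define a node term and a link term,
$$
\mathcal N=D(\rho\|R),\qquad \mathcal L=I(U;V)=D(J\|P\otimes Q).
$$
The following count is a version of that in [2], with finitely many colours.

Fix $r$. The *colour* of an undirected branch is obtained by exploring it to depth $r$, stopping at nodes of degree greater than $r$ and marking them. Nodes at depth $r$ are not examined. In a finite graph we use the tree of non-backtracking walks. The *type* of a half-link is the ordered pair of colours on its two sides.

Let $n_t(i)$ count the half-links of type $t$ at node $i$, and put $\mathbf n=(n_t(i))$ and $n_t=\sum_in_t(i)$. The vector $n(i)$ is a function of $\kappa_{r+1}(i)$. It is equivalent to the multiset of colours of the branches hanging from $i$, because these determine the colours on the side of $i$.

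Let $\Omega(\mathbf n)$ be the number of pairings of half-links in which each type is paired with its reverse. Stirling's formula gives
$$\log\Omega(\mathbf n)=\tfrac12\sum_tn_t(\log n_t-1)+O(\log N).$$
Each graph with data $\mathbf n$ arises from $\prod_{i,t}n_t(i)!$ pairings. For $h>r$ we therefore have
$$
H(G_N)\le H(G_N^{(h)})\le B_r(N):=H(\mathbf n)+\mathbb E\log\Omega(\mathbf n)-\mathbb E\sum_{i,t}\log n_t(i)!\,. \tag{12}
$$

Let $n(o)$ be the limiting vector at the root, $W_r$ the limiting law of types, and $\omega_r$ its colour marginal. We have $H(\mathbf n)\le NH(n(1))$. Also $H(n(1))\to H(n(o))$, since these vectors have fixed dimension and bounded mean. Local convergence, (3) and Fatou's lemma give
$$
\limsup_N\Big[\frac{B_r(N)}N-m\log N\Big]\le H(n(o))-\mathbb E\sum_t\log n_t(o)!+m(\log2m-1)-mH(W_r).
$$
The right-hand side equals $m-m\log 2m-\mathcal N_r+m\mathcal L_r$, where
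$$
\begin{aligned}
\mathcal L_r&=2H(\omega_r)-H(W_r),\\
\mathcal N_r&=-H(n(o))+\mathbb E\sum_t\log n_t(o)!+2m-2m\log2m+2mH(\omega_r).
\end{aligned}
$$
Here $\mathcal L_r$ is the mutual information between the two colours of a link. The quantity $\mathcal N_r$ is the relative entropy of the multiset of colours at the root with respect to a Poisson process of intensity $2m\omega_r$.

As $r$ grows, the colours become finer and together determine the branch. By (a) and (c), the limiting intensity is $m(P+Q)$, with $P$ and $Q$ mutually singular. The Poisson process has exactly $m$ upper branches with probability $e^{-m}m^m/m!$. Hence
$$
\mathcal N_r\uparrow\mathcal N+m-m\log m+\log m!,\qquad \mathcal L_r\uparrow\mathcal L+\log2,
$$
where $\log 2$ accounts for the direction of the link. We conclude that
$$
\limsup_{r\to\infty}\limsup_{N\to\infty}\Big[\frac{B_r(N)}N-m\log N\Big]\le-\log m!-(\mathcal N-m\mathcal L). \tag{13}
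$$

Equations (11)–(13) imply $\mathcal N<\infty$. They also reduce Theorems 1 and 2 to a statement about the infinite tree:
$$
\mathcal N-m\mathcal L\ \ge\ F_0. \tag{14}
$$

## 5. Equality of the two bounds

We prove (14) by ageing all branches by a small time $\delta$. Let $U',V'$ be obtained by ageing $U,V$ independently. Write $P',Q',J'$ for the corresponding laws, and put $\mathcal L'=I(U';V')$. By (b),
$$
J=\int_0^\delta e^{-a}J_a\,da+e^{-\delta}J', \tag{15}
$$
and likewise for $P$ and $Q$. We abbreviate
$$\mathcal E=D(P_0\|P)+D(Q_0\|Q)-\mathcal D .$$
We will need the following estimate.

- ***Small perturbations.*** Let $\nu_\delta$ and $\nu$ be probability measures such that $(\nu_\delta-\nu)/\delta$ converges in total variation. Suppose that $\nu_\delta\le e^{\delta Y}\nu$, where $Y\ge0$ has one fixed integrable law under all $\nu_\delta$. Then
$$D(\nu_\delta\|\nu)=o(\delta). \tag{16}$$
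To prove this, write $x=d\nu_\delta/d\nu=1+\delta z_\delta$, so that $D(\nu_\delta\|\nu)=\int(x\log x-x+1)\,d\nu$. Where $x\le2$ the integrand is at most $\delta|z_\delta|\min(1,\delta|z_\delta|)$. Its integral is $o(\delta)$ because $z_\delta$ converges in $L^1(\nu)$. The remaining part is at most $\delta\int Y\mathbf 1_{\delta Y>\log2}\,d\nu_\delta=o(\delta)$.

### 5.1. The link term

By (15) and (16), both $D(P'\|P)$ and $D(Q'\|Q)$ are $o(\delta)$. Put $j=dJ/d(P\otimes Q)$. Then
$$
\mathbb E_{J'}\log j\le D(J'\|P\otimes Q)=\mathcal L'+D(P'\|P)+D(Q'\|Q).
$$
By (f), as $a\to0$,
$$
\mathbb E_{J_a}\log j=D(P_a\|P)+D(Q_a\|Q)-D(J_a\|J)\to\mathcal E .
$$
Integrating $\log j$ against (15) therefore gives
$$
\mathcal L\le e^{-\delta}\mathcal L'+\delta\mathcal E+o(\delta). \tag{17}
$$

### 5.2. The node term

Let $\rho^*$ be obtained from $\rho$ by ageing every branch at the root, while giving the root itself no new children. Define $R'$ like $R$, but from $P'$ and $Q'$, and put $\mathcal N^*=D(\rho^*\|R')$. We show that
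$$
\mathcal N\ge e^{-\delta}\mathcal N^*+\delta(F_0+m\mathcal E)-o(\delta). \tag{18}
$$

Let $g=d\rho/dR$, and draw $T$ from $\rho$ together with its ages. If the root is older than $\delta$, write $T=T^*\oplus\mathbf U$. Here $\mathbf U=(U_1,\dots,U_n)$ lists, in random order, the branches of the root's children younger than $\delta$, and $T^*$ is what remains. Given that the root is older than $\delta$, $T^*$ has law $\rho^*$.

Let $\Lambda_n$ be the sub-probability law of $(T^*,\mathbf U)$ on the event that the root is older than $\delta$ and has exactly $n$ such children. We write $|\Lambda_n|$ for its mass. Then
$$
\mathcal N=\int_0^\delta e^{-a}\,\mathbb E_{\rho_a}\log g\;da+e^{-\delta}\,\mathbb E_{\rho^*}\log g+\sum_{n\ge1}\int\log\frac{g(T^*\oplus\mathbf U)}{g(T^*)}\,d\Lambda_n. \tag{19}
$$
Given $T^*$, the event $n=0$ has probability $e^{-\delta\beta f(q)}$. Hence
$$
\rho^*\le e^{\delta(1+\beta f(q))}\rho, \tag{20}
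$$
and $g(T^*)>0$ almost surely. The estimates below show that the negative parts of the terms in (19) are integrable and summable, which justifies the decomposition.

For a Poisson process, the expected sum over ordered $n$-tuples of distinct points equals the integral over $n$ added points against the intensity. This is the Mecke formula [17]. Applied to $R$, it gives
$$
\Lambda_n\le\frac{m^n}{n!}\,\mu_n,\qquad \mu_n:=g(T^*\oplus\mathbf U)\;R\otimes P^{\otimes n}. \tag{21}
$$
By (7), $\mu_1$ is $J$, with $T^*$ in the role of $V$. Moreover,
$$
\log\frac{g(T^*\oplus\mathbf U)}{g(T^*)}=\log\frac{d\Lambda_n}{d(\rho\otimes P^{\otimes n})}-\log\frac{d\Lambda_n}{d\mu_n}. \tag{22}
$$
We now estimate the contributions to (19).

- *A young root.* By (f) and lower semicontinuity, as $a\to0$,
$$
\mathbb E_{\rho_a}\log g=D(\rho_a\|R)-D(\rho_a\|\rho)\ge m+mD(Q_0\|Q)-\mathcal D-o(1).
$$

- *One young child.* By (7), $\Lambda_1$ is obtained from $m\int_0^\delta e^{-a}J_a\,da$ by requiring that the parent is older than $\delta$ and has no other child younger than $\delta$. By (6), this requirement has probability $1-o(1)$. Thus $|\Lambda_1|=m\delta+o(\delta)$. The normalized measure is tame relative to $J$ and tends to $J_0$ in total variation. By (22), (f) and lower semicontinuity, the contribution is at least
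$$m\delta\,\big[d_f+D(P_0\|P)-\mathcal D\big]-o(\delta).$$

- *Several young children.* By (21), (22) and Jensen's inequality, the $n$-th term is at least $|\Lambda_n|(\log|\Lambda_n|-m)$. Counting young children that have a younger sibling, and using (7) and (3), gives
$$
\sum_{n\ge2}n|\Lambda_n|\le2m\delta\,\mathbb E_{Q_0}\big[1-e^{-\delta\beta f(q+1)}\big]=O(\delta^{1+\epsilon}).
$$
Apply $x\log(1/x)\le x\log(1/y)+y$ with $x=|\Lambda_n|$ and $y=\delta^2e^{-n}$. The terms with $n\ge2$ then sum to at least $-o(\delta)$.

- *The old tree.* The preceding description shows that, up to $o(\delta)$ in total variation, $\rho-e^{-\delta}\rho^*$ is $\delta\rho_0$ plus $m\delta$ times the difference of the laws of $V\oplus U$ and $V$ under $J_0$. Hence $(\rho^*-\rho)/\delta$ converges. The law of $q$ under $\rho^*$ is $p$, so (20) and (16) give $D(\rho^*\|\rho)=o(\delta)$. Therefore
$$
\mathbb E_{\rho^*}\log g=\mathcal N^*+mD(P'\|P)+mD(Q'\|Q)-D(\rho^*\|\rho)\ge\mathcal N^*-o(\delta).
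$$

Adding the four contributions proves (18).

### 5.3. Cancellation between nodes and links

Ageing decreases both $\mathcal N$ and $\mathcal L$. We show that the two losses satisfy
$$
\mathcal N-\mathcal N^*\le m(\mathcal L-\mathcal L'+\Delta),\qquad \Delta:=I(U;V\,|\,U',V'). \tag{23}
$$

List the branches at the root, upper branches first, with each group in random order. Ageing them sends $\rho$ to $\rho^*$ and $R$ to $R'$. By the chain rule, $\mathcal N-\mathcal N^*$ is the expected relative entropy between two conditional laws of the original branches given the aged ones. The first is the law under $\rho$. The second, the law under $R$, is a product of the laws of $V$ given $V'$ and of $U$ given $U'$.

Expand this relative entropy one branch at a time. By convexity, each term can only increase if we condition on all the other original branches. Those branches make up the opposite side of the link in question, and their aged versions then give no further information. By (a), the upper branches contribute at most $mI(U;V|V')$ and the lower branches at most $mI(U;V|U')$.

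Since $U'\!-U-V-V'$ is a Markov chain,
$$
I(U;V|V')=\mathcal L-I(U;V'),\qquad I(U;V|U')=I(U;V')-\mathcal L'+\Delta .
$$
Their sum gives (23).

### 5.4. The two sides of a link do not lose information simultaneously

The decisive estimate is
$$
\Delta=o(\delta). \tag{24}
$$
The two sides are correlated only through the age $a$. We will see that the lower side loses $O(\delta)$ information about $a$, and that only a vanishing fraction of this loss is shared with the upper side. Write $X=(U,V)$ and $X'=(U',V')$.

- *The lower side loses little information.* Splitting $I(a;U)=\int e^{-a}D(P_a\|P)\,da$ at $\delta$ gives
$$
I(a;U)=\int_0^\delta e^{-a}D(P_a\|P)\,da+e^{-\delta}\big[I(a;U')+D(P'\|P)\big].
$$
By (f) and $P'\le e^\delta P$, it follows that
$$
I(a;U\,|\,U')=I(a;U)-I(a;U')=O(\delta). \tag{25}
$$

- *Large ages contribute little.* Put $a_L=\max(a,L)$ and $\Psi(L)=I(a_L;X)$. This function is non-increasing, and (f) gives
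$$\Psi(L)\le-\log(1-e^{-L})+\int_L^\infty e^{-a}(a+C)\,da\to0\qquad(L\to\infty).$$
Let $\theta=\mathbf 1_{a\le\delta}$. Given $\theta=0$, the pair $(a-\delta,X)$ has the law of $(a,X')$. Given $\theta=1$, the variable $a_{L+\delta}$ is constant. Hence
$$
\Psi(L+\delta)\le I(a_{L+\delta};\theta)+I(a_{L+\delta};X\,|\,\theta)\le-\delta\log(1-e^{-L})+I(a_L;X').
$$
To bound $I(a_{L+\delta};\theta)$ we used the law of $a_{L+\delta}$ given $\theta=0$ as reference measure.

  Fix $L_0>0$. We have $I(a_L;X|X')=\Psi(L)-I(a_L;X')$ and
$$\int_{L_0}^{L_0+1}[\Psi(L)-\Psi(L+\delta)]\,dL\le\delta\Psi(L_0).$$
So for each $\delta$ there is an $L\in[L_0,L_0+1]$ with
$$
I(a_L;X\,|\,X')\le\delta\big[\Psi(L_0)-\log(1-e^{-L_0})\big]. \tag{26}
$$

- *On bounded ages, the upper side adds almost nothing.* Let $\mathbb E_0$ denote expectation when $V$ has law $Q_0$ and $V'$ is its aged version. With $v$ as in (e), put
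$$v'(a)=\mathbb E_0[v(a)|V']=dQ_{a+\delta}/dQ_\delta .$$
By (8), $Q_{a+\delta}\to Q_a$ and $Q_\delta\to Q_0$ in total variation. Lower semicontinuity of the $\chi^2$-divergence then gives
$$
\mathbb E_0\big(v(a)-v'(a)\big)^2=\mathbb E_0v(a)^2-\mathbb E_0v'(a)^2\to0
$$
for each $a$. After multiplication by $e^{-Ka}$, both functions are monotone, and $v$ is continuous. Comparing them on a fine grid shows that $v'\to v$ uniformly on $[0,L_0+1]$, in probability. Since $v$ is positive,
$$
\xi:=\inf_{0\le a\le L_0+1}\frac{v(a)}{v'(a)}\to1\quad\text{in probability}.
$$
Also $\xi\le1$, because $v(0)=v'(0)=1$. Thus $\eta(V'):=1-\mathbb E_0[\xi|V']$ satisfies $\mathbb E_0\eta\to0$.

  The law of $V$ given $(a,V')$ has density $v(a)/v'(a)$ with respect to its law given $(0,V')$. For $a\le L_0+1$ this density is at least $\xi$. We can therefore sample $V$ by tossing a coin that is independent of $(a,U)$ given $X'$: with probability $1-\eta(V')$ we use a law that does not depend on $a$.

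We now combine these facts. If $a>L$, then $a_L$ determines $a$, and $U,V$ are independent given $(a,X')$. Hence
$$
\Delta\le I(a_L;X\,|\,X')+\mathbb P(a\le L)\,I(U;V\,|\,X',\,a\le L). \tag{27}
$$
Condition on a value of $X'$ and on $a\le L$. Revealing the coin shows that the mutual information of $U$ and $V$ is at most $\eta(V')$ times that of $U$ and $a$. The latter is at most the conditional expectation of
$$
\iota(a,U')=D\big(\mathrm{law}(U|a,U')\,\big\|\,\mathrm{law}(U|U')\big)\ge0 .
$$
Given $a$, the branch $V'$ is independent of $U'$ and has law $Q_{a+\delta}\le e^{Ka}Q_\delta$. The last term of (27) is therefore at most
$$
\mathbb E\big[\eta(V')\,\iota(a,U')\,\mathbf 1_{a\le L}\big]\le e^{K(L_0+1)}\;\mathbb E_0\eta\;\,I(a;U|U')=o(\delta),
$$
by (25). With (26) this gives
$$\limsup_{\delta\to0}\Delta/\delta\le\Psi(L_0)-\log(1-e^{-L_0}).$$
Letting $L_0\to\infty$ proves (24).

### 5.5. Proof of Theorems 1 and 2

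Subtract $m$ times (17) from (18). The terms containing $\mathcal E$ cancel, and (23) gives
$$
\mathcal N-m\mathcal L\ge e^{-\delta}\big(\mathcal N-m\mathcal L-m\Delta\big)+\delta F_0-o(\delta).
$$
Dividing by $\delta$ and using (24) yields (14). Equations (11)–(13) now give Theorem 2, as well as
$$
\lim_{r\to\infty}\limsup_{N\to\infty}e_r(N)=0,\qquad e_r(N):=\frac{B_r(N)-H(G_N)}N. \tag{28}
$$
By (1) and (12), $D_h(N)/N\le e_r(N)$ for $h>r$. This proves Theorem 1. ∎

## 6. Tailored ensembles as proxies and as null models

### 6.1. Prediction of global observables

We prove Theorem 3. Let $h>r$, and let $G$ be either $G_N$ or $G_N^{(h)}$. Turn $G$ into a pairing by labelling the half-links of each type at each node uniformly at random. Given $\mathbf n$, let $d(\mathbf n)$ be the relative entropy of this pairing with respect to the uniform law on all $\Omega(\mathbf n)$ pairings. Then
$$\mathbb E\,d(\mathbf n)=B_r(N)-H(G)\le Ne_r(N).$$

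We use the standard passage from concentration to coupling [18, 19]. Let $\Phi$ be a function of pairings that is 1-Lipschitz for the size of the symmetric difference. Expose a uniform pairing one pair at a time. Two choices of partner are related by a switch, so each martingale increment has range at most 4. Hoeffding's lemma gives
$$\log\mathbb E_{\rm unif}\,e^{z(\Phi-\mathbb E_{\rm unif}\Phi)}\le2Mz^2 .$$
The variational formula for relative entropy then yields
$$
\big|\mathbb E[\Phi\,|\,\mathbf n]-\mathbb E_{\rm unif}\Phi\big|\le\sqrt{8M\,d(\mathbf n)}. \tag{29}
$$

By Kantorovich duality, each of the two graphs can be coupled to the uniform pairing with expected difference at most $N\sqrt{8m\,e_r(N)}$. Joining the couplings and using (28) proves the first assertion.

For the second, regard a graph function as a function of pairings by erasing loops and repeated links. Apply (29) to $|\Phi-\mathbb E_{\rm unif}\Phi|$, whose uniform mean is $O(\sqrt N)$. Since $G_N$ and $G_N^{(h)}$ have the same data $\mathbf n$, both values of $\Phi$ are close to the same number. ∎

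### 6.2. Rejection of every null model of fixed depth

We prove Theorem 4 by finding an event that is typical for $G_N$ and exponentially unlikely for $G_N^{(h)}$.

Call a link *plain* if all nodes within distance $h$ of its ends have degree $m+1$. Cut all plain links and reconnect their halves in any way that gives a simple graph. By induction on the depth, this preserves the tree of non-backtracking walks behind every half-link, up to depth $h+1$. The $h$-class is therefore preserved, and the plain links of the new graph are exactly the reconnected ones. These rewirings partition each $h$-class into *cells*.

Fix $b\ge m+1$. For $b$ rounds, delete every node that has original degree at most $b$, carries no plain link, and has exactly $m$ remaining links. Call a node *exposed* if it carries a plain link and has a deleted neighbour. The set of exposed nodes is constant on each cell.

- *In $G_N$, with high probability no plain link joins two exposed nodes.* Each initial node is chosen at step $t$ with conditional probability at least $c/t$, so with high probability its degree exceeds $b$. As in (c), a node is then deleted only after all its children. An exposed node has one child, which must be its deleted neighbour. All its plain links thus lead to parents, and no link can do so from both ends.

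- *For large $b$, with high probability $G_N$ has at least $c_1N$ exposed nodes, where $c_1>0$.* The limiting tree contains a plain link with positive probability, since any finite pattern in which each node has one child has positive density. Descendant sets are finite, so some node then carries a plain link while none of its descendants does. That node is exposed for large $b$. Local convergence and (3) give a positive density of exposed nodes.

Consider a cell with at least $c_1N$ exposed nodes. Let $x_j$ count its graphs with exactly $j$ plain links between exposed nodes.

If $j\le c_1N/4$, at least $c_1N/2$ exposed nodes lie on no such link. Choose two of them, $i$ and $i'$, with plain neighbours $l$ and $l'$, and replace $il,i'l'$ by $ii',ll'$. All four nodes have degree $m+1$, so at least $c_2N^2$ choices give a simple graph. Each result is obtained in at most $2M(j+1)$ ways. Hence $x_{j+1}\ge2x_j$ for $j<c_3N$, and
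$$x_0\le2^{-\lfloor c_3N\rfloor}\sum_jx_j .$$

The event described by the two items thus has probability $1-o(1)$ for $G_N$, and at most $2^{-\lfloor c_3N\rfloor}$ for $G_N^{(h)}$. Data processing gives $\liminf_N D_h(N)/N\ge c_3\log2$. ∎

## 7. Discussion

We have shown that a network grown by a rule of class (2) has, up to $o(N)$, the largest entropy compatible with its local structure. Its history is visible to every null model of fixed depth. As the depth increases, however, the part of the history that the tailored ensemble misses has vanishing weight per node, and the ensemble becomes an accurate proxy for all observables that are stable under changes of a few links.

The argument uses no correlation inequality and no convexity of the attachment rule. It rests on two features of growth. The age distribution is exponential, so a shift of time reproduces the same tree apart from the youngest nodes. The upper branch depends continuously on the age of a link, which excludes a simultaneous loss of information on both sides.

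The results have several limitations. They give no rate of convergence in $h$. They concern the relative entropy from the grown network to its tailored ensemble; the symmetrized distance of [1] is infinite for large $N$, because by section 6.2 the ensemble contains graphs that cannot be grown. They do not control observables that depend on a few hubs or a few links. Finally, we have not treated superlinear attachment, variable numbers of parents, hidden fitnesses, or rules such as duplication that create many short loops.

## Appendix. Local convergence of grown networks

### A.1. The moment bound

Write $f_i=f(q_i)$, and let $S_t=\sum_if_i$ when there are $t$ nodes. By (2),
$$\gamma m(t-m)+ct\le S_t\le Ct$$
for constants $c,C>0$. Removing fewer than $m$ nodes leaves weight at least $c(t-m+1)$. The probability that a draw is accepted is therefore bounded below. It is also $1-O(\max_if_i/t)$.

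Let $\pi_i$ be the probability that $i$ becomes a parent at the next step. Then $\sum_i\pi_i=m$ and $\pi_i\le Cf_i/t$. The ratio $\pi_i/f_i$ is proportional to the elementary symmetric polynomial of degree $m-1$ in the other weights. Nodes with larger weight thus have no larger ratio, and Chebyshev's sum inequality gives
$$\sum_i\pi_if_i^\epsilon\le \frac m{S_t}\sum_if_i^{1+\epsilon}.$$

The expected increment of $Y_t=\sum_iq_i^{1+\epsilon}$ is at most $(1+\epsilon)\sum_i\pi_i(q_i+1)^\epsilon$. If $\gamma=0$, this is at most $C+Y_t/2t$, because $f(q)=o(q)$. If $\gamma>0$, we use
$$q\le f(q)/\gamma,\qquad f(q)^{1+\epsilon}\le(1+\epsilon)(\gamma q)^{1+\epsilon}+C$$
to obtain the bound $C+(1+\epsilon)^2\gamma mY_t/S_t$.

For small $\epsilon$ and large $t$, both bounds are at most $C+\vartheta Y_t/t$ with $\vartheta<1$. Hence $\mathbb EY_t=O(t)$, which is the first part of (3). In particular, all weights up to time $N$ are uniformly $o(N)$ in probability.

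### A.2. The total weight

Let $N_q(t)$ count the nodes with $q$ children. These counts and $S_t$ have bounded increments. The processes $N_q(\lfloor yN\rfloor)/N$ and $S_{\lfloor yN\rfloor}/N$ therefore have subsequential limits in law, $\nu_q(y)$ and $\sigma(y)$, which are Lipschitz on $[0,1]$. We have $cy\le\sigma(y)\le Cy$, and A.1 gives $\sigma=\sum_qf(q)\nu_q$.

The martingale parts vanish in the limit. With $\tau'=m/\sigma$ and $\tau(1)=0$, we obtain
$$
\nu_q'=\mathbf 1_{q=0}+\tau'\,\big[f(q-1)\nu_{q-1}-f(q)\nu_q\big],\qquad 0\le\nu_q(y)\le y,
$$
where the gain term in brackets is absent for $q=0$. Let $\hat Z$ be the birth process with rates $f(q)$. The unique solution is
$$\nu_q(y)=\int_0^y\mathbb P\big(\hat Z_{\tau(y)-\tau(x)}=q\big)\,dx .$$
Let $\varphi(s)$ be the value of $\sigma$ where $\tau=-s$. Summing against $f(q)$ gives
$$
\varphi(s)=\frac1m\int_0^\infty\varphi(s+u)\,\mathbb Ef(\hat Z_u)\,du\qquad(s\ge0).
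$$

We use the Lau–Rao theorem [20] in the following form. If a positive continuous function on $[0,\infty)$ satisfies $\varphi(s)=\int_0^\infty\varphi(s+u)\psi(u)\,du$, with $\psi$ positive and locally integrable, then $\varphi(s)=\varphi(0)e^{-\alpha s}$, where $\int_0^\infty e^{-\alpha u}\psi(u)\,du=1$.

The last equation determines $\alpha$ uniquely, and $\alpha>0$ because $\varphi(s)\to0$. Since $y=m^{-1}\int_s^\infty\varphi$, every subsequential limit is $\sigma(y)=\lambda y$ with $\lambda=m\alpha$. This proves the second part of (3), with $S_t/t\to\lambda$ uniformly for $t\in[\chi N,N]$ and any fixed $\chi>0$. With $Z_u=\hat Z_{\beta u}$, the equation for $\alpha$ becomes (5).

### A.3. Neighbourhoods

We show that the neighbourhoods of any fixed radius around two independent uniform nodes, with their ages, converge to two independent copies of the tree of section 3.1. A second moment calculation then gives convergence in probability of the empirical law.

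By A.1 and Hölder's inequality, a small fraction of the nodes has only a small fraction of the nodes within any fixed distance. Up to an arbitrarily small probability, we may therefore restrict attention to neighbourhoods of bounded degree whose nodes all arrived after time $\chi N$.

Fix the arrival times of the set $\mathcal B$ of nodes in the two neighbourhoods, and the arrival times of all their children. Suppose that the history up to time $t$ agrees with this pattern, that $S_t=(\lambda+o(1))t$, and that $\max_if_i=o(N)$. The probability that the next node chooses from $\mathcal B$ exactly a given non-empty set $\mathcal B'$ is then
$$
(1+o(1))\;m(m-1)\cdots(m-|\mathcal B'|+1)\prod_{i\in\mathcal B'}\frac{f_i}{\lambda t}.
$$
The probability that it chooses no node of $\mathcal B$ is
$$\exp\Big\{-(1+o(1))\frac\beta t\sum_{i\in\mathcal B}f_i\Big\},$$
where the sum runs over the nodes that have already arrived. Multiplying these conditional probabilities bounds from above the probability of the pattern, on the high-probability event that the estimates of A.1 and A.2 hold throughout.

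Now sum over arrival times. Each node contributes a factor of order $N$. Each link, and each of the two root choices, contributes a factor of order $1/N$. Patterns other than two disjoint trees thus have vanishing probability.

For two disjoint trees we obtain a Riemann sum, with $|dt|=t\,da$. Its factors are as follows.

- Each root contributes $e^{-a}da$.
- A child reached from its parent contributes $\beta f\,da$.
- A parent of age $A$ reached from a child of age $a$ contributes $\lambda^{-1}fe^{a-A}dA$.
- Each node of $\mathcal B$ contributes its waiting factor $\exp\{-\beta\int f(q(u))\,du\}$.

The remaining combinatorial factors count the orderings of parents. These are exactly the densities of section 3.1. Every subsequential limit is therefore bounded above by the claimed law. Both are probability measures, so they are equal. ∎
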